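# Conservatism of weighted ℓ₁ uncertainty models built from an impulse response set

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how faithfully an ℓ₁ uncertainty model can represent $n$ stable SISO plants having order at most $N$ over a common denominator. The conservatism of a model set containing the plants is the largest factor, over all inputs, by which it overstates the peak spread of their outputs. In $H_\infty$, one frequency weight keeps the analogous factor at most 2. In ℓ₁, the best single weight has worst-case conservatism $\Theta(N^2)$ for every fixed $n\ge3$, and an explicit weight achieves $O(N^2\log^2N)$ for any $n$ and any pole locations. With $k$ weighted additive channels and fixed $n\ge k+2$, the worst case is at least of order $N^{1+1/k}$ and, for $k\ge3$, at most of order $N^{1+4/(k-2)}\log N$. The plants in these lower bounds have widely separated time constants, but a single weight loses a factor of order $N$ even with one fixed repeated pole.

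*Key words:* Uncertainty model, ℓ₁ uncertainty, uncertainty weights, conservatism, spectral factorization.

## 1 Introduction

Robust design often starts by replacing a list of plants, valid at different operating conditions, with a nominal model and a norm-bounded perturbation. The controller must then guard against the whole model set, including behaviors that none of the plants exhibits. Weights and structure are added to the perturbation to reduce this excess.

In the $H_\infty$ setting, weights can be fitted frequency by frequency (see e.g. [9,1], and [16] for recent work on covering sets). Less is available in the ℓ₁ setting [7], where performance is measured by peak amplitudes. Error quantification for a given nominal model is treated in [14]. Casini, Garulli and Vicino [5] compute the smallest unweighted ℓ₁ ball containing a finite set of impulse responses, and propose other uncertainty structures as a research direction. The frequency-wise approach does not transfer directly, because pointwise bounds do not in general control inverses or Bézout identities in the ℓ₁ norm [11].

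In this paper the question is what weights and structure can achieve at best. A model set is compared with the plants input by input. For $n$ stable SISO plants of order $N$ over a common denominator, the results are the following.

- One weight, obtained by spectral factorization, overstates the output spread by a factor $O(N^2\log^2\min\{n,N\})$ (Theorem 1).
- For fixed $n$, a model with $k\ge3$ weighted channels achieves $O(N^{1+4/(k-2)}\log N)$ (Theorem 2).
- For suitable sets of $k+2$ plants, every model with $k$ channels loses a factor of order at least $N^{1+1/k}$, however complex its nominal model and weights (Theorem 3).

Thus the worst-case exponent of $N$ is exactly 2 for one channel and $1+\Theta(1/k)$ for $k$ channels, as long as $k\le n-2$. At $k=n-1$ the loss drops to at most 2. The closest earlier estimates appear to be the comparison of peak and RMS gains of one system by Boyd and Doyle [4], which is linear in the order, and the lower bounds for ℓ₁ interpolation in [17]. Neither concerns the choice of a model set.

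Section 2 defines conservatism and relates it to a factorization problem. The model sets are constructed in Section 3, and lower bounds are proved in Section 4. Section 5 treats an example with a fixed pole, and Section 6 lists what remains open.

## 2 Problem formulation

Systems are discrete-time, SISO and LTI, with real impulse responses. They are written as $H(\lambda)=\sum_t h(t)\lambda^t$, with $\|H\|_1=\sum_t|h(t)|$. The space $\ell_1$ contains the causal systems of finite norm, and $\ell_1(\mathbb Z)$ the two-sided ones. Inputs are bounded sequences vanishing before some time, and $\|\cdot\|_\infty$ is the peak norm. The symbol $\int$ denotes the average over the unit circle. A polynomial is called *outer* if it has no zeros in the closed unit disc. The letters $c,C$ denote positive constants, which depend only on their subscripts and may change from line to line.

A set $\mathcal H=\{H_1,\dots,H_n\}$ of $n\ge2$ distinct plants is said to have *order $N$* if the plants can be written over a common outer denominator, with all degrees at most $N$. This covers any set of impulse responses of length $N+1$, and any $n$ stable plants of order $q$, with $N=nq$. Throughout, $N\ge2$.

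A *model with $k$ channels* is a set

$$\mathcal G=\Big\{G+\sum_{a=1}^k\Delta_aW_a:\ \Delta_a\in\ell_1,\ \sum_a\|\Delta_a\|_1\le1\Big\},\qquad(1)$$

where $G,W_1,\dots,W_k\in\ell_1$ need not be rational. Weighted additive and multiplicative models have $k=1$. The model of [5] has $k=1$ and a constant weight.

The *spread* of a set of plants $\mathcal P$ at the input $u$ is

$$s_u(\mathcal P)=\sup_{P,P'\in\mathcal P}\|Pu-P'u\|_\infty .$$

For the set (1) one has $s_u(\mathcal G)=2\max_a\|W_au\|_\infty$.

**Definition 1** *The* conservatism *of a model $\mathcal G\supseteq\mathcal H$ is the least $\kappa$ such that $s_u(\mathcal G)\le\kappa\,s_u(\mathcal H)$ for all inputs $u$. Its infimum over the models with $k$ channels is denoted by $\kappa_k(\mathcal H)$.*

To see the role of $\kappa$ in control, let $M$ be the closed-loop map from the perturbation output to the plant input. Taking $u=Mv$ with $\|v\|_\infty\le1$ gives

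$$2\max_a\|W_aM\|_1\le\kappa\max_{i,j}\|(H_i-H_j)M\|_1.\qquad(2)$$

The maximum on the left is the quantity tested by the ℓ₁ small gain condition [7]. Hence $\kappa$ bounds, for all controllers at once, how much the model inflates the loop gains due to the actual plants.

Three cases serve as references.

- An unweighted ball can be arbitrarily conservative. For $\mathcal H=\{0,1-\rho\lambda\}$ with $0<\rho<1$, its radius is at least $(1+\rho)/2$, and slowly varying inputs give $\kappa\ge(1+\rho)/(1-\rho)$.
- Put $m=n-1$ and $E_j=H_j-H_n$ for $j=1,\dots,m$. The choice $G=H_n$, $W_j=E_j$ shows that $\kappa_{n-1}(\mathcal H)\le2$.
- If signals are measured in $\ell_2$ and perturbations in $H_\infty$, then $G=H_n$ and one minimum-phase weight of modulus $\max_j|E_j|$ give $\kappa\le2$.

**Definition 2** *An* $(\alpha,\beta)$-factorization *through $W_1,\dots,W_k\in\ell_1$ consists of identities*

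$$E_j=\sum_a\Delta_{ja}W_a,\qquad W_a=\sum_jA_{aj}E_j,\qquad(3)$$

*with $\Delta_{ja}\in\ell_1$ and $A_{aj}\in\ell_1(\mathbb Z)$, such that $\sum_a\|\Delta_{ja}\|_1\le\alpha$ for all $j$ and $\sum_j\|A_{aj}\|_1\le\beta$ for all $a$.*

**Lemma 1** *Given an $(\alpha,\beta)$-factorization, the model with $G=H_n$ and weights $\alpha W_a$ contains $\mathcal H$ and has conservatism at most $2\alpha\beta$. Conversely, if a model contains $\mathcal H$ and has finite conservatism $\kappa$, there is a $(2,\kappa)$-factorization through its weights.*

**Proof.** Note that $\max_j\|E_ju\|_\infty\le s_u(\mathcal H)\le2\max_j\|E_ju\|_\infty$. The first claim follows from this and (3).

For the converse, subtracting the representations of $H_j$ and $H_n$ in (1) gives the first identity in (3), with $\alpha=2$. Moreover, $\|W_au\|_\infty\le\kappa\max_j\|E_ju\|_\infty$. Therefore, as $u$ ranges over the finitely supported sequences, the map $(E_ju)_j\mapsto(W_au)(0)$ is a well-defined functional of norm at most $\kappa$ on a subspace of $c_0(\mathbb Z)^m$. By the Hahn–Banach theorem, it has the form $\sum_j(A_{aj}E_ju)(0)$ with $\sum_j\|A_{aj}\|_1\le\kappa$. This is the second identity. □

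Removing the common denominator and the greatest common divisor of the numerators gives

$$E_j=J\,e_j,\qquad(4)$$

where $J\in\ell_1$ and the $e_j$ are real polynomials of degree at most $N$ without common zeros. A factorization for the $e_j$ becomes one for the $E_j$ when the weights are multiplied by $J$.

## 3 Construction of the weighted ℓ₁ models

The Fejér–Riesz theorem [8] will be used repeatedly. It states that a matrix trigonometric polynomial of degree $D$ which is positive definite on the circle equals $\Psi\Psi^*$, where $\Psi$ is a polynomial of degree at most $D$ with outer determinant. This *spectral factor* is unique up to a constant unitary right factor, and it can be taken real for real data.

The first tool is a two-sided, vector-valued version of the inequality in [4]. The use of products of model space functions in its proof is in the spirit of [2].

**Lemma 2** *Let $F$ be an outer polynomial of degree at most $D$, and let $\mathcal K=\{f/F:\deg f\le D\}$, complex coefficients being allowed. Let $V$ be a continuous function from the circle to $\mathbb C^m$, endowed with any norm $|\cdot|$. If the causal part of each component of $V$ lies in $\mathcal K$, the Fourier coefficients of $V$ satisfy*

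$$\sum_{t\ge0}|v(t)|\le2(D+1)\max|V|.$$

*The hypothesis holds if the components have the form $f\bar g$, with $f\in\mathcal K$ and $g\in\ell_1$.*

**Proof.** The space $\mathcal K$ is the orthogonal complement of $\Theta H_2$ in the Hardy space $H_2$, where $\Theta=\lambda^{D+1}\bar F/F$ is a Blaschke product of degree $D+1$. Let $\phi_t$ be the orthogonal projection of $\lambda^t$ onto $\mathcal K$. Then $\phi_t-\lambda^t\in\Theta H_\infty$, and hence $\phi_t\phi_r-\lambda^{t+r}\in\Theta H_\infty$. The latter space is orthogonal to the components of $V$, so

$$|v(t+r)|=\Big|\int V\,\overline{\phi_t\phi_r}\Big|\le\|\phi_t\|_2\|\phi_r\|_2\max|V|.$$

Sum over $t\ge0$ with $r=t$ and $r=t+1$, and use $\sum_t\|\phi_t\|_2^2=\dim\mathcal K=D+1$. The last assertion holds because $\mathcal K$ is invariant under the backward shift. □

### 3.1 One channel

The weight should follow $\max_j|e_j|$ on the circle while keeping a moderate order. To this end the maximum is replaced by a weighted power mean, an idea used by Barvinok [3] to approximate norms.

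The coefficients come from the Kiefer–Wolfowitz theorem [10]. If $v_1,\dots,v_m$ span a real space of dimension $r$, and the probability vector $\mu$ maximizes $\det\sum_j\mu_jv_jv_j'$ on that space, then

$$\max_j\ell(v_j)^2\le r\sum_j\mu_j\ell(v_j)^2\qquad(5)$$

for every linear functional $\ell$.

**Algorithm 1**

1. Choose an integer $p\ge1$, and compute $J$ and $e_j$ as in (4).
2. Compute $\mu$ as above for the coefficient vectors of $e_1^p,\dots,e_m^p$.
3. For $i=p-1$ and $i=p$, compute the spectral factor $F_i$ of $S_i=\sum_j\mu_j|e_j|^{2i}$.
4. Set $W=F_p/F_{p-1}$ and $\alpha=\max_j\|e_j/W\|_1$.
5. Return the nominal model $H_n$ and the weight $\alpha JW$.

**Theorem 1** *Let $\mathcal H$ have order $N$, and put $r=\min\{n-1,pN+1\}$. The model returned by Algorithm 1 contains $\mathcal H$ and has conservatism at most $16\,r^{1/(2p)}(pN+1)^2$. In particular, for $p=\lceil\log\min\{n,N+1\}\rceil$,*

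$$\kappa_1(\mathcal H)\le32\,(pN+1)^2 .$$

**Proof.** Let $h=\max_j|e_j|$, which is positive on the circle. The polynomials $e_j^p$ span a space of dimension at most $r$. Applying (5) to the real and imaginary parts of a point evaluation gives $h^{2p}\le rS_p$. Since also $S_p\le h^2S_{p-1}$, both $S_p$ and $S_{p-1}$ are positive, and step 3 is well defined.

By Hölder's inequality $S_{p-1}\le S_p^{1-1/p}$, so that

$$|W|^2=S_p/S_{p-1}\ge S_p^{1/p}\ge r^{-1/p}h^2 .$$

Thus $e_j/W=e_jF_{p-1}/F_p$ is bounded by $r^{1/(2p)}$. Lemma 2 with $D=pN$ gives $\alpha\le2(pN+1)r^{1/(2p)}$.

Next, define on the circle

$$A_j=\mu_j\,\frac{e_j^{p-1}}{F_{p-1}}\ \overline{\left(\frac{e_j^{p}}{F_{p}}\right)} .$$

Then $\sum_jA_je_j=S_p/(F_{p-1}\bar F_p)=W$, and $\sum_j|A_j|\le1$ by the Cauchy–Schwarz inequality. Apply Lemma 2 to the vectors $(A_j)_j$ and $(\bar A_j)_j$, with the sum norm on $\mathbb C^m$. This bounds the causal and anticausal parts, and gives $\sum_j\|A_j\|_1\le4(pN+1)$. Lemma 1 now proves the first bound.

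For the stated choice of $p$ one has $r\le pe^p$, and hence $r^{1/(2p)}\le e^{1/(2e)}e^{1/2}<2$. □

**Remark 1** *Step 2 is a convex program. If it is skipped and $\mu$ is uniform, the first bound holds with $r=n-1$. A prescribed nominal model, such as the conditional center of [5], can be used by appending it to $\mathcal H$ as the last plant. The guarantee then refers to the enlarged set.*

### 3.2 Several channels

In Theorem 1 both $\alpha$ and $\beta$ cost a factor $N$. With more channels, $\beta$ can be kept bounded. Let $e=(e_1,\dots,e_m)'$, and let $F$ be the spectral factor of $|e|^2$, where from now on $|\cdot|$ is the Euclidean norm. One weight will be $F/N$, and the others will be random constant combinations of the $e_j$.

Three classical results are needed.

- **Interpolation** [13]. Let $\Theta$ be a Blaschke product of degree $N$, and let $g\in H_\infty$ be bounded by $\Gamma$. There is a rational $\tilde g\in H_\infty$ of degree less than $N$, bounded by $\Gamma$, with $g-\tilde g\in\Theta H_\infty$.
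- **Carleson's corona theorem**, with the bound in [18]. If an analytic column vector $f$ satisfies $\delta\le|f|\le1$ in the disc, with $\delta\le1/2$, there is an analytic row vector $g$ with $gf=1$ and $|g|\le C\delta^{-2}\log(1/\delta)$.
- **Length and area.** A rational function of degree $D$, bounded by 1 on the circle, maps the circle to a curve of length at most $2\pi D$ [15]. If a vector function $f$ is analytic on the closed disc and $|f-f(w)|\ge\rho$ on the circle, for some $|w|<1$, then the area integral of $|f'|^2$ over $\{|f-f(w)|<\rho\}$ is at least $\pi\rho^2$ (Lelong's inequality, see [6]).

The next lemma converts a bounded solution of a covering equation into an ℓ₁ solution.

**Lemma 3** *Let $f,W_1,\dots,W_k$ be real polynomials of degree at most $N$, the $W_a$ having no common zero on the circle. If $f=\sum_ag_aW_a$ with $g_a\in H_\infty$ bounded by $\Gamma$, then $f=\sum_a\Delta_aW_a$ with $\Delta_a\in\ell_1$ and $\sum_a\|\Delta_a\|_1\le C_kN\Gamma$.*

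**Proof.** Write $Q^\#(\lambda)=\lambda^NQ(1/\lambda)$. Let $\Phi$ be the spectral factor of $\sum_a|W_a|^2$, so that $\sum_aW_aW_a^\#=\Phi\Phi^\#$. The function $\Theta=\Phi^\#/\Phi$ is a Blaschke product of degree $N$. Let $\tilde g_a$ be the corresponding interpolants, and put

$$R=\frac{f-\sum_a\tilde g_aW_a}{\Phi^\#}=\sum_a\frac{g_a-\tilde g_a}{\Theta}\,\frac{W_a}{\Phi}.$$

By the first expression, $R$ is rational of degree at most $(k+1)N$. By the second, it is analytic in the disc and bounded by $2k\Gamma$.

The functions $\Delta_a=\tilde g_a+RW_a^\#/\Phi$ satisfy $\sum_a\Delta_aW_a=f$. They have degree at most $(k+3)N$ and are bounded by $(2k+1)\Gamma$ in the disc, so Lemma 2 applies. Replacing their impulse responses by the real parts preserves both the identity and the bound. □

The main step shows that one random combination of the $e_j$ can be recovered from $k-1$ others and from $F/N$.

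**Lemma 4** *Let $k\ge3$, $L\ge1$ and $0<\delta\le1/2$. Let $Z$ be a $k\times m$ matrix of independent standard Gaussian variables, and put $P=Ze$. Outside an event of probability at most $C_kLN^2\delta^{k-2}$, either $\|Z\|>L$ or*

$$P_1=g_1\frac FN+\sum_{a=2}^kg_aP_a\qquad(6)$$

*for some $g_a\in H_\infty$ bounded by $C\delta^{-2}\log(1/\delta)$.*

**Proof.** Fix $Z$ with $\|Z\|\le L$. Let $\Psi$ be the spectral factor of $N^{-2}|F|^2I+PP^*$, and define

$$Y=\frac FN\Psi^{-1},\qquad y=\Psi^{-1}P .$$

On the circle $YY^*+yy^*=I$. Hence $\|Y\|\le1$ and $|y|\le1$ in the disc. Moreover,

$$YP=y\,F/N.\qquad(7)$$

Call $Z$ *good* if the first column of $Y$ has norm at least $\delta$ throughout the disc. In that case the corona theorem provides a left inverse $g$ of this column, and multiplying (7) by $g$ gives (6). It remains to bound the probability that $Z$ is not good.

On the circle,

$$|\det Y|^{-2}=1+N^2|P|^2/|F|^2\le1+L^2N^2 .$$

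Since $1/\det Y$ is analytic, $|\det Y|\ge1/(2LN)$ in the whole disc.

Let $x$ be uniform on the unit sphere of $\mathbb R^k$, and fix a point $w$ of the closed disc. The cone over the set of $x$ with $|Y(w)x|<2\delta$ lies in the ellipsoid $\{\xi\in\mathbb R^k:|Y(w)\xi|<2\delta\}$. By concavity of $\log\det$, one has $\det\operatorname{Re}(Y^*Y)\ge|\det Y|^2$. Comparing the volume of the ellipsoid with that of the unit ball therefore gives

$$\Pr\{|Y(w)x|<2\delta\}\le\frac{(2\delta)^k}{|\det Y(w)|}\le2LN(2\delta)^k.\qquad(8)$$

Now take a maximal $\delta$-separated subset of the image of the closed disc under $Y$, in the Frobenius norm. The entries of $Y$ are bounded by 1 and have degree at most $kN$. Thus the image of the circle has length at most $C_kN$, and at most $C_kN/\delta$ of the chosen points lie within $\delta/2$ of it. Around the other points, the balls of radius $\delta/2$ are disjoint, and each accounts for an area of at least $\pi\delta^2/4$ by Lelong's inequality. The total area is at most $C_kN$, because each nonconstant entry takes every value at most $kN$ times. So there are at most $C_kN/\delta^2$ points in all.

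Applying (8) at these points shows that

$$\Pr\Big\{\min_{|w|\le1}|Y(w)x|<\delta\Big\}\le C_kLN^2\delta^{k-2}.$$

Finally, let $O$ be a uniformly distributed orthogonal matrix, independent of $Z$. Replacing $Z$ by $OZ$ preserves its distribution and its norm, and replaces $Y$ by $YO'$. The first column of $YO'$ is $Yx$ with $x$ uniform on the sphere. The last estimate thus bounds the probability that $\|Z\|\le L$ and $Z$ is not good. □

**Theorem 2** *For every set $\mathcal H$ of $n$ plants of order $N$, and every $k\ge3$,*

$$\kappa_k(\mathcal H)\le C_n\,N^{1+4/(k-2)}\log N .$$

**Proof.** One may assume $k<m$, since otherwise $\kappa_k\le2$. Let $X$ and $\Xi$ be independent standard Gaussian matrices of sizes $(k-1)\times m$ and $m\times m$. Let $Z_j$ consist of the $j$-th row of $\Xi$ followed by the rows of $X$.

Choose $L=C_n$ so that, with probability at least $3/4$, one has $\|\Xi^{-1}\|\le L$ and $\|Z_j\|\le L$ for all $j$. Then choose $\delta=c_nN^{-2/(k-2)}$ so that the exceptional probability in Lemma 4 is at most $1/(4m)$. With positive probability the norm bounds hold and (6) holds for every $Z_j$. Fix such a realization.

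Take as weights $F/N$ and the $k-1$ entries of $Xe$. By (6) and $e=\Xi^{-1}(\Xi e)$, every $e_j$ is a combination of the weights with $H_\infty$ coefficients bounded by $C_nN^{4/(k-2)}\log N$. Lemma 3 gives $\alpha\le C_nN^{1+4/(k-2)}\log N$.

The entries of $Xe$ are combinations of the $e_j$ with bounded constant coefficients. For the remaining weight,

$$\frac FN=\frac1N\sum_j\overline{(e_j/F)}\,e_j ,$$

and $\|e_j/F\|_1\le2(N+1)$ by Lemma 2. Hence $\beta\le C_n$, and Lemma 1 completes the proof. □

## 4 Optimality issues

Fix $k\ge1$ and an integer $K\ge4^k$. Put

$$N=kK,\qquad\delta=K^{-1/k}\le\tfrac14,\qquad\nu_s=N^{-2s},\qquad z_s=1-\nu_s\quad(s=1,\dots,K).$$

Consider the all-pass cascade $B=\prod_sb_s$, where $b_s=(\lambda-z_s)/(1-z_s\lambda)$. Let $\mathcal H_{k,K}$ consist of the zero plant and

$$E_i=\delta^{k-i}B^i,\qquad i=0,\dots,k.\qquad(9)$$

This is a set of $k+2$ plants of order $N$. Its nearly common zeros are reminiscent of Rao's example for ideals of $H_\infty$ [12].

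The mechanism of the lower bound is as follows. Near each $z_s$, the vector $(E_0,\dots,E_k)'$ takes $k+1$ independent directions. To produce them from $k$ channels, either $\Delta$ must vary there or the weights must be large there. In the ℓ₁ norm, both costs add up over the $K$ time scales.

Let $\mathcal D_s=\{w:|b_s(w)|\le\delta\}$. Writing $\zeta=b_s(w)$, one has $w-z_s=\zeta(1-z_s^2)/(1+z_s\zeta)$. Therefore, on $\mathcal D_s$,

$$|w-z_s|\le3\delta\nu_s,\qquad1-|w|\ge\nu_s/4,\qquad|1-w|\le2\nu_s.\qquad(10)$$

For $V\in\ell_1(\mathbb Z)$, denote its harmonic extension by $[V](w)=\sum_jv(j)p_w(j)$, where $p_w(j)=w^j$ for $j\ge0$ and $p_w(j)=\bar w^{-j}$ for $j<0$.

**Lemma 5** *Let $w_s\in\mathcal D_s$ be arbitrary points. For $\Delta\in\ell_1$, $A\in\ell_1(\mathbb Z)$ and $0\le i\le k$,*

$$\sum_s|\Delta(w_s)-\Delta(z_s)|\le C\delta\|\Delta\|_1,\qquad(11)$$

$$\sum_s\big|[AB^i](w_s)\big|\le(K\delta^i+52)\|A\|_1.\qquad(12)$$

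*Moreover, in each $\mathcal D_s$ the function $B$ takes every value of modulus $\delta/2$.*

**Proof.** It suffices to prove (11) and (12) for monomials. For $t\ge1$, (10) gives

$$|w_s^t-z_s^t|\le3\delta\,t\nu_s(1-\nu_s/4)^{t-1}\le C\delta\min\{t\nu_s,\,1/(t\nu_s)\}.$$

The $\nu_s$ form a geometric sequence of ratio at most $1/16$, so summing over $s$ proves (11).

If $A=\lambda^t$ with $t\ge0$, each term in (12) is at most $\delta^i$. Now let $A=\lambda^{-r}$ with $r\ge1$, and let $f(j)$ be the impulse response of $B^i$. The terms to be estimated are

$$\sigma_s=\Big|\sum_{j\ge0}f(j)\,p_{w_s}(j-r)\Big| .$$

One has $\sigma_s\le1$, because $AB^i$ has modulus one on the circle. Lemma 2 gives $\|B^i\|_1\le3N$, and consecutive values of $p_{w_s}$ differ by at most $2\nu_s$. Comparison with the case $r=0$ then yields

$$\sigma_s\le\delta^i+6Nr\nu_s .$$

Also $j|f(j)|\le\int|(B^i)'|=iK\le N$. Splitting the sum at $j=r/2$ yields

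$$\sigma_s\le3Ne^{-r\nu_s/8}+\frac{2N}{r}\cdot\frac8{\nu_s}\le\frac{40N}{r\nu_s}.$$

Use these three bounds when $r\nu_s\in[1/N,N]$, when $r\nu_s<1/N$ and when $r\nu_s>N$, respectively. The first case occurs at most twice, so $\sum_s\sigma_s\le K\delta^i+2+46\cdot\frac{16}{15}$. This proves (12).

Finally, for $l\ne s$ one has $1-|b_l(z_s)|\le2N^{-2|l-s|}$. By the triangle inequality for the pseudo-hyperbolic distance,

$$1-|b_l(w)|\le\frac{1+\delta}{1-\delta}\,\big(1-|b_l(z_s)|\big)\le\tfrac{10}3N^{-2|l-s|}\qquad(w\in\mathcal D_s).$$

These quantities sum to at most $4/9$. Hence $|B|\ge5\delta/9$ on the boundary of $\mathcal D_s$. Since $B(z_s)=0$, Rouché's theorem gives the last assertion. □

**Theorem 3** *Every $(\alpha,\beta)$-factorization of (9) through $k$ weights satisfies $\alpha\beta\ge c_kK^{1+1/k}$. Consequently, for all $n\ge k+2$ and $N\ge2$, there is a set $\mathcal H$ of $n$ plants of order $N$ with*

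$$\kappa_k(\mathcal H)\ge c_kN^{1+1/k}.$$

**Proof.** Write the first identity in (3) as $E=\Delta W$, where $\Delta$ has size $(k+1)\times k$. For each $s$, choose a real unit vector $y$ with $y'\Delta(z_s)=0$. Then

$$\delta^k\sum_{i=0}^ky_i\big(B(w)/\delta\big)^i=y'\big(\Delta(w)-\Delta(z_s)\big)W(w).$$

By Parseval's identity, $|\sum_iy_i\xi^i|\ge2^{-k}$ at some point with $|\xi|=1/2$. Lemma 5 provides $w_s\in\mathcal D_s$ with $B(w_s)=\delta\xi$. Define

$$x_s=\sum_{i,a}|\Delta_{ia}(w_s)-\Delta_{ia}(z_s)|,\qquad v_s=\max_a|W_a(w_s)| .$$

Then $x_sv_s\ge2^{-k}\delta^k=2^{-k}/K$.

By (11), $\sum_sx_s\le C(k+1)\alpha\delta$. The weight $W_a=\sum_i\delta^{k-i}A_{ai}B^i$ is causal, so it coincides with its harmonic extension. Hence (12) and $K\delta^k=1$ give $\sum_s|W_a(w_s)|\le53\beta$, and so $\sum_sv_s\le53k\beta$. By the Cauchy–Schwarz inequality,

$$2^{-k}K\le\Big(\sum_s\sqrt{x_sv_s}\Big)^2\le Ck^2\alpha\beta\,\delta .$$

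This proves the first claim.

For the second, take $K=\lfloor N/k\rfloor$ and apply Lemma 1. If $K<4^k$, the claim follows from $\kappa_k\ge1$ after decreasing $c_k$. If $n>k+2$, add convex combinations of the plants, which leaves all spreads unchanged. □

Theorems 1 and 3 show that the worst value of $\kappa_1$ is $\Theta(N^2)$ for each fixed $n\ge3$. For one channel, this loss appears in the loop gains (2) with a single LTI filter, and it persists if the weight is chosen with knowledge of that filter.

**Corollary 1** *For $N\ge4$ there is an FIR filter $M$ such that $\|(H_i-H_j)M\|_1\le5$ for all plants in $\mathcal H_{1,N}$, while $\|WM\|_1\ge cN^2$ for the weight $W$ of every one-channel model containing $\mathcal H_{1,N}$.*

**Proof.** The plants are $0$, $1/N$ and $B$. Let $M$ be the causal part of $\lambda^T\bar B$, with $T$ so large that $\|BM-\lambda^T\|_1\le1/2$. Then $\|BM\|_1\le3/2$ and $\|M/N\|_1\le3$, which proves the first claim.

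For any model containing the plants, the identity $W=(W\bar B)B$ completes a factorization with $\alpha=2$ and $\beta=\|W\bar B\|_1$. Theorem 3 gives $\|W\bar B\|_1\ge cN^2$. Finally,

$$\|WM\|_1=\|(W\bar B)(BM)\|_1\ge\tfrac12\|W\bar B\|_1.\qquad\square$$

**Remark 2** *The lower bounds extend to any model set lying between a model (1) and a dilation of it about $G$, after division by the dilation factor. For an additive perturbation with matrix weights and any block structure with $k$ independent scalar entries, this factor is at most $k$. The feedback model $G+W\Delta/(1-V\Delta)$, with $\|\Delta\|_1\le1$ and $\|V\|_1\le v<1$, lies between the one-channel models with weights $W/2$ and $W/(1-v)$.*

The plants (9) are very stiff. The next result shows that, for fixed $n$, a quadratic loss requires this.

**Proposition 1** *Let $\mathcal H$ have order $N$. Suppose that $E=(E_1,\dots,E_m)'$ does not vanish on the circle and satisfies $|dE/d\omega|\le\tau|E|$ there, where $\lambda=e^{i\omega}$. Then $\kappa_1(\mathcal H)\le C\sqrt n\,N\log(2+\tau)$.*

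**Proof.** Let $W$ be rational, stable and stably invertible, with $|W|=|E|$ on the circle. Put $X=E/W$, and let $x(t)$ be its impulse response. The choice $\Delta_j=X_j$, $A_j=\bar X_j$ is a factorization with $\alpha\beta\le\sqrt n\,(\sum_t|x(t)|)^2$.

The Hankel matrix of $X$ has rank at most $N$ and norm at most 1, so $\sum_tt|x(t)|^2\le N$. The function $d(\log W)/d\omega$ is analytic, has mean zero, and has real part bounded by $\tau$. Its mean square is therefore at most $2\tau^2$, which gives $\sum_tt^2|x(t)|^2\le6\tau^2$. Splitting at $T=\lceil1+\tau^2\rceil$ and using the Cauchy–Schwarz inequality on each part yields

$$\sum_t|x(t)|\le1+\sqrt{N(1+\log T)}+\sqrt6 .$$

Lemma 1 completes the proof. □

## 5 Illustrative example

Consider the three plants $0$, $1/N$ and $B=b^N$, where $b=(\lambda-\frac12)/(1-\frac12\lambda)$. The pole location does not depend on $N$. Nevertheless,

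$$cN\le\kappa_1\le CN .$$

For the upper bound take $W=1=\bar BB$. This gives a factorization with $\alpha=\beta=\|B\|_1$. On the circle $|B|=1$ and $|B'|\le3N$. Splitting the impulse response at time $N$ and using the Cauchy–Schwarz inequality gives $\|B\|_1\le C\sqrt N$.

The lower bound uses an estimate of Szehr and Zarouf [17]: all Fourier coefficients of $(1-\lambda^2)b^N$ are bounded by $C/\sqrt N$. By conjugation, the same holds for $(1-\lambda^2)\bar B$.

Given a one-channel model with conservatism $\kappa$, Lemma 1 provides

$$1/N=\Delta_1W,\qquad B=\Delta_2W,\qquad W=A_1/N+A_2B,$$

with $\|\Delta_2\|_1\le2$ and $\|A_1\|_1+\|A_2\|_1\le\kappa$. The first identity shows that $1/W\in\ell_1$. Therefore

$$|W(0)|=\Big|\int(1-\lambda^2)(A_1/N+A_2B)\Big|\le\frac{C\kappa}{\sqrt N},$$

$$\frac1{|W(0)|}=\Big|\int(1-\lambda^2)\bar B\Delta_2\Big|\le\frac C{\sqrt N}.$$

Multiplying the two estimates gives $\kappa\ge cN$.

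Here one can take $\tau=3N$, so Proposition 1 is sharp up to its logarithm. For the same plants, a second ℓ₁ channel or a single $H_\infty$ weight gives conservatism at most 2.

## 6 Conclusions

Bounds independent of the pole locations have been obtained for the conservatism of weighted ℓ₁ models containing a finite set of stable SISO plants. For a fixed number $n\ge3$ of plants, the worst case with one weight is quadratic in their joint order, and Algorithm 1 attains this rate. With $k\le n-2$ additive channels the exponent is $1+\Theta(1/k)$. A bound independent of the order requires $n-1$ channels, whereas one channel suffices in $H_\infty$.

Several points remain open. The exact exponent for $k\ge2$ has not been determined, and for such $k$ the lower bound is proved for the input-wise measure of Definition 1, not for LTI loop gains. It is not known whether the logarithms in Theorem 1 are needed when $n$ grows with $N$, or whether the constant in Theorem 2 can be made independent of $n$. General linear fractional structures and multivariable plants are not covered.
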